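\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\begin{frontmatter}

\title{Global Static Stabilization of Nonholonomic Systems with Drift:
Necessary and Sufficient Conditions in the Regular Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No continuous static feedback stabilizes the chained form to a point, but a drift may remove the obstruction. This paper determines when it does, under nondegeneracy assumptions on the equilibria. The systems considered are control-affine on $\R^n$, their control vector fields are bracket generating, and $m$ of their states are integrators of the $m$ inputs. The flat triangular form of Silveira, Pereira da Silva and Rouchon is a special case. Suppose that $n\ge4$, or that $n=3$ and the drift is polynomial, and that the component of the equilibrium set through the origin is cut out transversally. Then a smooth static feedback can make the origin globally asymptotically and locally exponentially stable if and only if the linearization is stabilizable and that component is unbounded. For analytic systems whose equilibrium set has dimension at most $m$, Coron's necessary condition is shown to be sufficient for a local control Lyapunov function. If such a system is also weighted homogeneous, with a drift of higher degree than the control vector fields, the condition is equivalent to continuous static stabilizability. The proofs rest on a flexibility theorem: modulo a bracket generating distribution, a drift can be moved by any isotopy without losing the existence of a control Lyapunov function.
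\end{abstract}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the smooth control system
\begin{equation}\label{sys}
 \dot y=u,\qquad \dot\xi=\phi(x)+A(x)u,
\end{equation}
with state $x=(y,\xi)\in\R^m\times\R^k=\R^n$, $k\ge1$, and input $u\in\R^m$. Write it as $\dot x=f+\sum u_ig_i$. It is assumed throughout that $g_1,\dots,g_m$ are \emph{bracket generating}: together with their iterated Lie brackets they span every tangent space. In particular $m\ge2$. Locally, a static feedback brings any control-affine system with independent control vector fields to the form \eqref{sys}. It does so globally if one fixed $m\times m$ minor of the input matrix never vanishes. The equilibria form the set $Z=\phi^{-1}(0)$, and the point to be stabilized is $0\in Z$.

The guiding example is the triangular form
\begin{equation}\label{tf}
\begin{split}
 \dot z_i&=\phi_i(z_1,\dots,z_{i+1},z_n)+z_{i+1}v_1,\qquad 1\le i\le n-2,\\
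 \dot z_{n-1}&=v_2,\\
 \dot z_n&=v_1,
\end{split}
\end{equation}
for which $y=(z_n,z_{n-1})$ and $\xi=(z_1,\dots,z_{n-2})$. When $\phi=0$ it is the chained form, characterized by Murray \cite{Mur}. Silveira, Pereira da Silva and Rouchon \cite{SPR} characterized the systems that are locally feedback equivalent to \eqref{tf}; see also \cite{LNR}. They observed that $(z_1,z_n)$ is a flat output wherever all the quantities $v_1+\partial\phi_i/\partial z_{i+1}$ are nonzero, and they proposed \eqref{tf} as a basis for steering systems with drift.

For steering by feedback, the drift changes the problem. The chained form violates Brockett's condition \cite{Bro}, whereas \eqref{tf} can have a controllable linearization. One is thus led to ask which drifts allow a time-invariant state feedback to bring every initial state to rest at the origin. Flatness does not answer this, because the hypersurfaces on which the flat output is singular cut through the space of states and inputs.

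The main result (Theorem~\ref{global}) is the following. Let $Z_0$ be the connected component of $Z$ through the origin, and assume that $d\phi$ has rank $k$ along $Z_0$. Assume also that $n\ge4$, or that $n=3$ and $\phi$ is polynomial. Then a smooth static feedback can make the origin of \eqref{sys} globally asymptotically stable and locally exponentially stable if and only if
\begin{center}
\emph{the linearization at the origin is stabilizable and $Z_0$ is unbounded.}
\end{center}
No growth condition or triangular structure is required of the drift. In particular, in these dimensions, a system \eqref{tf} on $\R^n$ whose flat output is regular at the equilibria can be globally stabilized at each of them (Corollary~\ref{flat}).

The same method gives converses to Coron's local obstruction \cite{Cor90}. For \eqref{sys} his condition reduces, by the K\"unneth formula, to the following statement on reduced integral homology:
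\begin{equation}\label{coron}
 \phi_*:\widetilde H_{k-1}(B\setminus Z)\to\widetilde H_{k-1}(\R^k\setminus\{0\})\cong\mathbb Z
 \quad\text{is onto}
\end{equation}
for every small ball $B$ centered at $0$. If the system is analytic and $Z$ has at most the expected dimension $m$, then \eqref{coron} is equivalent to the existence of a local control Lyapunov function (Theorem~\ref{local}). The corresponding feedback may be unbounded near the origin. If, in addition, the system is weighted homogeneous and $f$ has higher degree than each $g_i$, then \eqref{coron} is equivalent to stabilizability by continuous static feedback (Corollary~\ref{homog}).

Necessary conditions of a topological nature have been studied extensively \cite{Bro,Zab,Cor90,KK,Kva,CJ}. Nikitin \cite{Nik} showed that global smooth stabilization of a single-input system forces the curve of equilibria to be unbounded. The necessity parts below are arguments of this known kind, and the contribution of the paper is sufficiency. Earlier complete criteria concern special situations, such as analytic planar systems \cite{DMK}. Artstein's theorem \cite{Art} reduces stabilization to the existence of a control Lyapunov function but leaves that existence open. Results that unite local and global designs, such as \cite{AP}, assume that a global one is already available. For driftless nonholonomic systems the obstruction is usually avoided by time-varying feedback \cite{Cor92} or by feedback with a singular set \cite{RT}.

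The key step is Theorem~\ref{flex}. If a drift has a control Lyapunov function, then so does every drift obtained from it by an isotopy of the state space and a deformation of the frame of $\R^k$, \emph{the control vector fields being left unchanged}. It then remains to deform $\phi$ into a drift for which $|x|^2$ works, and this is a problem of topology. Two ideas in the proof come from elsewhere. Rapid oscillations and isotopies that are cut off sharply are tools of Gromov's $h$-principle \cite{Gro}. The passage from elementary moves to all isotopies follows the controllability theorem of Agrachev and Caponigro \cite{AC} for groups of diffeomorphisms.

Section~\ref{prelim} fixes the terminology and Section~\ref{known} collects the results that are quoted. Section~\ref{deform} proves the flexibility theorem. Section~\ref{main} contains the stabilization theorems and three examples.

\section{Mathematical Preliminaries}\label{prelim}

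Smooth means $C^\infty$. Let $M$ be a manifold of dimension $n$, let $\Delta\subset TM$ be a bracket generating distribution of constant rank $m$, and let $Q=TM/\Delta$, a vector bundle of rank $k=n-m\ge1$. The class of a drift $f$ in $Q$ is invariant under static feedback. For \eqref{sys}, the fields $\partial/\partial\xi_l$ trivialize $Q$ and this class is $\phi$.

A closed $1$-form $\omega$ on $M$ is \emph{adapted} to a section $\phi$ of $Q$ if, at every point,
\[
 \omega|_\Delta=0\quad\Longrightarrow\quad\omega(\phi)<0 .
\]
A function is adapted if its differential is.

\begin{proposition}\label{basic}
Let $\omega$ be adapted to the class $\phi$ of a vector field $f$.
\begin{enumerate}[1)]
\item The form $\omega$ has no zeros.
\item The pair $(\omega,\phi)$ remains adapted under uniformly small perturbations supported in a given compact set.
\item There is a smooth section $Y$ of $\Delta$ with $\omega(f+Y)<0$. If a section $Y_0$ has this property near a closed set, one can take $Y=Y_0$ on that set.
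\end{enumerate}
\end{proposition}
\begin{proof}
Item 1) is immediate. Adaptedness means that the continuous function $\max(\|\omega|_\Delta\|,-\omega(f))$ is positive, which gives 2). The inequality in 3) is locally solvable and convex in $Y$, so a partition of unity applies, as in \cite{Art}.
\end{proof}

A \emph{control Lyapunov function} (CLF) for $\phi$ is a continuous function $V$ on a neighborhood of $0\in\R^n$, with $V(0)=0$, which is positive, smooth and adapted to $\phi$ away from $0$. It is \emph{global} if it is defined on $\R^n$ and proper. By item 3), a CLF yields a feedback, smooth away from $0$, along which $V$ has negative derivative.

An \emph{automorphism} $\Theta$ of $Q$ is a vector bundle automorphism covering a diffeomorphism $\Phi$ of $M$. It acts on sections by $(\Theta^*\phi)(x)=\Theta_x^{-1}\phi(\Phi(x))$. In a trivialization this reads
\[
 \Theta^*\phi=G\cdot(\phi\circ\Phi),\qquad G:M\to GL_k(\R).
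\]
No relation between $\Phi$, $G$ and $\Delta$ is assumed. An \emph{isotopy} is a smooth path of diffeomorphisms or automorphisms, indexed by $t\in[0,1]$, that starts at the identity.

A \emph{derivation} of $Q$ is an operator on sections which locally reads $D=X+H$. Here $X$ is a vector field acting on the components, called the \emph{symbol} of $D$, and $H$ is a matrix function. Derivations are stable under sums, commutators and multiplication by functions. They correspond to the vector fields on $Q$ whose flows are linear on the fibers. Thus a compactly supported derivation generates a one-parameter group of automorphisms, and every isotopy of $Q$ is generated by a time-dependent derivation.

\begin{remark}\label{lift}
Let $\psi_t$ be a smooth homotopy of maps into $\R^k\setminus\{0\}$. The solution of $\dot G_t=|\psi_t|^{-2}\dot\psi_t\psi_t^{\top}G_t$, $G_0=I$, is invertible and satisfies $G_t\psi_0=\psi_t$. It equals $I$ wherever the homotopy is stationary.
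\end{remark}

A zero of $\phi:\R^n\to\R^k$ is \emph{regular} if $d\phi$ has rank $k$ there. A \emph{ray} is the image of a proper smooth embedding of $[0,\infty)$. A ray in $\R^n$ is \emph{unknotted} if some diffeomorphism of $\R^n$ maps it onto a half-line. Finally, $P=\{y=0\}$ and $S_r=\{|x|=r\}$.

\section{Known Results}\label{known}

Apart from standard facts on degrees, general position and the extension of isotopies of compact submanifolds \cite{Hir}, the following results will be used.

\begin{theorem}\label{stab}
Let the origin be asymptotically stable for a continuous vector field $X$ on an open subset of $\R^n$.
\begin{enumerate}[1)]
\item \cite{KZ} If $X$ is smooth, then $X/|X|$ has degree $(-1)^n$ on small spheres centered at $0$.
\item \cite{Kur} Near $0$ there is a smooth positive definite $V$ with $dV(X)<0$ away from $0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{top}
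\begin{enumerate}[1)]
\item \cite{CKS} For $n\ge4$, every ray in $\R^n$ is unknotted.
\item \cite{Hir} Two smoothly embedded closed discs of the same dimension and of positive codimension in a connected manifold are ambient isotopic.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{ana}
\begin{enumerate}[1)]
\item \cite{Nar} A germ $Z$ of real analytic set of dimension at most $m$ contains an analytic germ $Z'$ of dimension less than $m$ such that $Z\setminus Z'$ is empty or an analytic $m$-manifold.
\item \cite{BM} The image of a relatively compact semianalytic set under an analytic map defined near its closure is bounded and subanalytic. A bounded subanalytic null set in $\R$ is finite. If $E$ is a bounded subanalytic null set in $\R^2$, then $\overline E\setminus E$ is finite.
\end{enumerate}
\end{theorem}

\section{Deformation of the Drift}\label{deform}

The first lemma supplies the oscillations. The second uses them to slide the drift along one control vector field.

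\begin{lemma}\label{osc}
Let $I\subset\R$ and $O\subset\R^{n-1}$ be open, and write $x=(s,b)\in I\times O$. Let $\Gamma\subset I\times O$ be a compact set that meets each line $b=\mathrm{const}$ in a finite set. Let $\mu$ be a smooth function on $I\times O$, and let $\delta,L>0$. Then there are smooth functions $\chi(b,\theta)\in[0,1]$ and $W(x,\theta)$, both $2\pi$-periodic in $\theta$, such that $F=\mu+\partial_\theta W$ has the following properties:
\begin{enumerate}[a)]
\item if $|\mu(x)|\ge\delta$, then $\mu(x)F(x,\theta)>0$;
\item if $x\in\Gamma$ and $F(x,\theta)=0$, then $\chi(b,\theta)=1$;
\item if $x\in\Gamma$, $\chi(b,\theta)>0$ and $|F(x,\theta)|\le L$, then $\chi(b,\theta)=1$ and $|\mu(x)|<\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $F^0(x,\alpha)=\mu(x)+\frac\delta2\cos\alpha$ for $\alpha\in\mathbb T=\R/2\pi\mathbb Z$, and
\[
 E=\{(b,\alpha)\;|\;F^0((s,b),\alpha)=0\text{ for some }(s,b)\in\Gamma\}.
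\]
The set $E\subset O\times\mathbb T$ is compact and its fibers $E_b$ are finite. For each $b_0$ there is a smooth nonnegative function on $\mathbb T$, of mean $1$, that vanishes near $E_{b_0}$. By compactness it also vanishes near $E_b$ for $b$ close to $b_0$. A partition of unity on $O$ then gives a smooth $\beta(b,\alpha)\ge0$, of mean $1$ in $\alpha$, that vanishes on a neighborhood of $E$.

Choose a smooth $\chi^0:O\times\mathbb T\to[0,1]$ that equals $1$ on an open set $E'\supset E$ and vanishes wherever $\beta\ne0$. By compactness there is $c\in(0,\delta/2]$ such that $|F^0(x,\alpha)|\ge c$ whenever $x\in\Gamma$ and $(b,\alpha)\notin E'$. Fix $\eta\in(0,1)$ with $\eta L<c$. The relation
\[
 \theta=\int_0^\alpha\big(\eta+(1-\eta)\beta(b,\alpha')\big)\,d\alpha'
\]
defines a smooth function $\alpha(b,\theta)$ with $\partial_\theta\alpha>0$, and $\alpha-\theta$ is $2\pi$-periodic. Set
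\[
 \chi(b,\theta)=\chi^0(b,\alpha),\qquad W(x,\theta)=\mu(x)(\alpha-\theta)+\tfrac\delta2\sin\alpha .
\]
Then $F=F^0\,\partial_\theta\alpha$, which gives a) and b). Where $\chi>0$ one has $\beta=0$, and hence $F^0=\eta F$. Under the assumptions of c) it follows that $|F^0|<c$. Therefore $(b,\alpha)\in E'$ and $|\mu|<c+\delta/2\le\delta$.
\end{proof}

A \emph{flow chart} is a coordinate box $\Omega=I\times O\subset M$ with coordinates $(s,b)$, where $b=(p,q)\in\R^{m-1}\times\R^k$, in which $\Delta$ is spanned by
\[
 \partial_s\qquad\text{and}\qquad N_i=\partial_{p_i}+\nu_i(x)\cdot\partial_q,\quad 1\le i\le m-1 .
\]
By the flow box theorem, every nonvanishing section of $\Delta$ is locally the field $\partial_s$ of a flow chart. In a flow chart, $Q$ is trivialized by the fields $\partial_{q_l}$.

\begin{lemma}\label{slide}
Let $\Omega$ be a flow chart, let $a\in C_c^\infty(\Omega)$, and let $\Phi^t$ be the flow of $a\partial_s$. If $\omega$ is adapted to $\phi:\Omega\to\R^k$, then there is $h\in C_c^\infty(\Omega)$ such that $\omega+dh$ is adapted to $\phi\circ\Phi^1$.
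\end{lemma}
\begin{proof}
Write $\omega=dV$ and $K=\supp a$. By item 2) of Proposition~\ref{basic}, after a compactly supported $C^1$-small change one may assume that, near $K$, the function $V$ is a polynomial whose leading term in $s$ is a nonzero constant times $s^d$, $d\ge2$. Then $\Gamma=\{x\in K\;|\;V_s(x)=0\}$ is as in Lemma~\ref{osc}.

Choose $\rho\in C_c^\infty(\Omega)$ with $0\le\rho\le1$ and $\rho=1$ on $K$. Put $\mu_i=N_iV$. Since $V$ is adapted, there is $\delta>0$ such that, on $\supp\rho$,
\begin{equation}\label{margin}
 V_s=0\ \text{ and }\ \max_i|\mu_i|<\delta\quad\Longrightarrow\quad\phi\cdot V_q<0 .
\end{equation}
Let $L>0$ bound $|(\nu_i(x)-\nu_i(\tilde x))\cdot V_q(\tilde x)|$ for all $i$ and all $x,\tilde x\in K$. Apply Lemma~\ref{osc} to each $\mu_i$ to obtain $\chi_i,W_i,F_i$. For $\varepsilon>0$ define
\begin{gather*}
 U^\varepsilon=V+\varepsilon\rho\sum_iW_i(x,p_i/\varepsilon),\qquad
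 \tau^\varepsilon(b)=\prod_i\chi_i(b,p_i/\varepsilon),\\
 V^\varepsilon(x)=U^\varepsilon\big(\Phi^{\tau^\varepsilon(b)}(x)\big).
\end{gather*}
Outside $\supp\rho$ one has $V^\varepsilon=V$ and $\Phi^1=\mathrm{id}$. It suffices to show that $V^\varepsilon$ is adapted to $\phi\circ\Phi^1$ on $\supp\rho$ for small $\varepsilon$.

Suppose not. Then, along a sequence $\varepsilon\to0$, there are points $x^\varepsilon\in\supp\rho$ at which $dV^\varepsilon$ annihilates $\Delta$ and $(\phi\circ\Phi^1)\cdot V^\varepsilon_q\ge0$. Let $\tilde x^\varepsilon$ be the image of $x^\varepsilon$ under the map $x\mapsto\Phi^{\tau^\varepsilon(b)}(x)$. This map preserves $b$, and its $s$-component has a positive derivative in $s$. Hence $V^\varepsilon_s(x^\varepsilon)=0$ forces $U^\varepsilon_s(\tilde x^\varepsilon)=0$. The chain rule then gives
\[
 \partial_bV^\varepsilon(x^\varepsilon)=\partial_bU^\varepsilon(\tilde x^\varepsilon),
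\]
so the large derivatives of $\tau^\varepsilon$ do not appear at these points.

Pass to a subsequence along which $x^\varepsilon\to x=(s,b)$ and $p_i^\varepsilon/\varepsilon\to\theta_i$ in $\mathbb T$. Then $\tilde x^\varepsilon\to\tilde x=\Phi^\tau(x)$, where $\tau=\prod_i\chi_i(b,\theta_i)$. In the limit one obtains $V_s(\tilde x)=0$ and
\begin{gather}
 \big((1-\rho)\mu_i+\rho F_i\big)(\tilde x,\theta_i)=(\nu_i(\tilde x)-\nu_i(x))\cdot V_q(\tilde x)\quad\text{for all }i,\label{lim1}\\
 \phi(\Phi^1(x))\cdot V_q(\tilde x)\ge0 .\label{lim2}
\end{gather}

If $x\notin K$, then $\tilde x=x=\Phi^1(x)$, and the right side of \eqref{lim1} vanishes. Property a) gives $|\mu_i(x)|<\delta$ for all $i$, so \eqref{lim2} contradicts \eqref{margin}.

If $x\in K$, then $\tilde x\in\Gamma$ and $\rho(\tilde x)=1$, so that $|F_i(\tilde x,\theta_i)|\le L$. If $\tau$ were $0$, one would have $\tilde x=x$ and $F_i(\tilde x,\theta_i)=0$ for all $i$, and b) would give $\tau=1$. Hence every $\chi_i(b,\theta_i)$ is positive. By c), $\tau=1$ and $|\mu_i(\tilde x)|<\delta$ for all $i$. Thus $\tilde x=\Phi^1(x)$, and again \eqref{lim2} contradicts \eqref{margin}.
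\end{proof}

\begin{theorem}\label{flex}
Let $\Delta$ be bracket generating and of constant rank, let $U\subset M$ be open, and let $\Theta_t$ be an isotopy of $Q$ supported in a compact subset of $U$. If $\omega$ is adapted to $\phi$, then there is $h\in C_c^\infty(U)$ such that $\omega+dh$ is adapted to $\Theta_1^*\phi$.
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the set of automorphisms $\Theta$, with compact support in $U$, that have the following property: for every adapted pair $(\omega,\phi)$ there is $h\in C_c^\infty(U)$ such that $\omega+dh$ is adapted to $\Theta^*\phi$.

The set $\mathcal G$ is closed under composition. It is also closed under limits in the following sense. Suppose that $\Theta_j\in\mathcal G$ are supported in a fixed compact subset of $U$, and that $\Theta_j^{\pm1}\to\Theta^{\pm1}$ uniformly on compact sets, where $\Theta$ is an automorphism. Then $\phi_j=(\Theta_j^{-1})^*\Theta^*\phi$ tends uniformly to $\phi$, so $\omega$ is adapted to $\phi_j$ for large $j$. Since $\Theta_j^*\phi_j=\Theta^*\phi$, it follows that $\Theta\in\mathcal G$.

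Let $\mathfrak g$ be the set of derivations, compactly supported in $U$, whose whole one-parameter group lies in $\mathcal G$. The product formulas for the flow of a sum and of a commutator show that $\mathfrak g$ is a Lie algebra. Moreover, $\Theta_1$ is a limit of products of flows of the generators of $\Theta_t$ at frozen times. It therefore suffices to prove that $\mathfrak g$ contains every derivation with compact support in $U$.

Call a derivation $D$, defined on an open subset of $U$, \emph{admissible} if $aD\in\mathfrak g$ for every smooth $a$ with compact support in that subset. By partitions of unity this is a local property. It is preserved by sums and by multiplication by functions. It is also preserved by commutators: if $a'=1$ near $\supp a$ and $X'$ is the symbol of $D'$, then
\[
 a[D,D']=[aD,a'D']+(X'a)D .
\]
It remains to show that every derivation is admissible near each point.

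Take a local frame $g_1,\dots,g_m$ of $\Delta$ and, for each $j$, a flow chart in which $g_j=\partial_s$. By Lemma~\ref{slide}, the derivation $D_j$ that differentiates components with respect to $s$ in this chart is admissible. Intrinsically,
\[
 D_j\sigma=[g_j,\hat\sigma]\bmod\Delta,
\]
where $\hat\sigma=\sum\sigma_l\partial_{q_l}$ is the lift of $\sigma$ that is annihilated by $ds$ and $dp$. The symbols of the $D_j$ and of their iterated commutators span $TM$. So it only remains to show that all endomorphisms of $Q$ are admissible.

Let $\mathfrak n$ be the module of local sections $\sigma$ of $Q$ such that $\lambda\otimes\sigma$ is admissible for every section $\lambda$ of $Q^*$. In the chart of $g_j$, replace one coordinate $p_i$ by $p_i+cq_l$, with $c\ne0$ small. Near the given point this is another flow chart with $\partial_s=g_j$. In it the lift of $\sigma$ is
\[
 \hat\sigma-\frac{c\,\sigma_l}{1+c\,\nu_{il}}\,N_i .
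\]
Subtracting the two admissible derivations shows that the endomorphism $\sigma\mapsto\sigma_l\,[g_j,N_i]\bmod\Delta$ is admissible. As $i$ and $l$ are arbitrary, the class of $[g_j,Y]$ lies in $\mathfrak n$ for every section $Y$ of $\Delta$.

Next, the identity
\[
 [D_j,\lambda\otimes\sigma]=(D_j^*\lambda)\otimes\sigma+\lambda\otimes D_j\sigma,
\]
where $D_j^*$ is the dual derivation, shows that $D_j\mathfrak n\subset\mathfrak n$. If a vector field $X$ has class $\sigma\in\mathfrak n$, then $Y=X-\hat\sigma$ is a section of $\Delta$. Hence the class of $[g_j,X]=[g_j,\hat\sigma]+[g_j,Y]$ also lies in $\mathfrak n$. By induction, $\mathfrak n$ contains the classes of all iterated brackets of the $g_j$. These span $Q$, which completes the proof.
\end{proof}

For stabilization one needs isotopies without compact support.

\begin{corollary}\label{transport}
Let $M$ be $\R^n\setminus\{0\}$ or a punctured open ball centered at $0$, and let $\Theta_t$ be any isotopy of $Q$ over $M$. If $\phi$ has a CLF $V$ on $M\cup\{0\}$, then $\Theta_1^*\phi$ has a CLF $V'$ there. If $V$ is global, so is $V'$. If all the $\Theta_t$ equal the identity on a fixed neighborhood of $0$, one can take $V'=V$ near $0$.
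\end{corollary}
\begin{proof}
Identify $M$ with $S^{n-1}\times\R$, and call the product of $S^{n-1}$ with a bounded interval a shell. Let $\Phi_t$ be the isotopy of $M$ covered by $\Theta_t$. The map $(t,x)\mapsto\Phi_t(x)$ is proper. One can therefore choose an increasing sequence $(r_j)_{j\in\mathbb Z}$, unbounded in both directions, with the following property. The tracks under $\Phi_t$ of the shells $T_j=S^{n-1}\times[r_j-1,r_j+1]$ lie in open shells $T_j'$ that are pairwise disjoint and locally finite.

Multiply the generator of $\Theta_t$ by a function that equals $1$ on these tracks and has compact support in each $T_j'$, and let $\Theta_t'$ be the resulting isotopy. Then $\Theta_t''=(\Theta_t')^{-1}\Theta_t$ is the identity over every $T_j$. It thus preserves each shell $S^{n-1}\times(r_j,r_{j+1})$ and has compact support in it. Apply Theorem~\ref{flex} to $\Theta_t'$ in each $T_j'$, and then to $\Theta_t''$ in each of the latter shells. Make no change in the shells on which the isotopy is trivial. This gives a function $V'$ adapted to $\Theta_1^*\phi$.

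At each of the two stages, the new function has no critical point in a shell and coincides with the old one on its boundary. Its values in the shell therefore lie between the extreme values of the old function on that boundary. Hence positivity is preserved, as are the limit $0$ at the origin and properness.
\end{proof}

\section{Main Results}\label{main}

For system \eqref{sys}, the differential of $V_0=|x|^2$ annihilates $\Delta$ exactly on
\begin{equation}\label{char}
 C=\{x\;|\;y+A(x)^{\top}\xi=0\}.
\end{equation}
This closed set meets $\{\xi=0\}$ only at the origin. Near the origin it is a graph $y=c(\xi)$, by the implicit function theorem. The function $V_0$ is a CLF for a map $\psi$ with values in $\R^k$ if and only if
\begin{equation}\label{test}
 \xi\cdot\psi(x)<0\qquad\text{on }C\setminus\{0\}.
\end{equation}
The aim is to deform $\phi$ into such a $\psi$. The next lemma does the geometric part for the global problem.

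\begin{lemma}\label{plane}
Suppose that $Z$ contains an unknotted ray of regular zeros issuing from $0$, and that $Z$ is transversal to $P$ at $0$. Then there is a diffeomorphism $\Psi$ of $\R^n$, equal to the identity near $0$, such that $\Psi(P)\cap Z=\{0\}$.
\end{lemma}
\begin{proof}
Write $y=(y_1,y')$, and map the ray onto $\ell=\{y_1\ge0,\ y'=0,\ \xi=0\}$. Along $\ell$, the image of $Z$ is an $m$-manifold transversal to the hyperplanes $y_1=\mathrm{const}$. Rotate these hyperplanes about the $y_1$-axis, smoothly in $y_1$, so that it becomes tangent to $\{\xi=0\}$ along $\ell$. Near $\ell$ it then coincides with a graph $\xi=\zeta(y)$, and $\zeta$ may be assumed to be defined on $\R^m$. Subtract $\zeta(y)$ from $\xi$, and then multiply $(y',\xi)$ by a large positive function of $y_1$. These steps produce a diffeomorphism $H$ of $\R^n$, with $H(0)=0$, such that $H^{-1}(Z)$ coincides with $\{\xi=0\}$ on a neighborhood $\mathcal N$ of the set
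\[
 \{y_1\ge0,\ y'=0,\ |\xi|\le1+y_1\}.
\]

By transversality, the germ of $H^{-1}(P)$ at $0$ is a graph $y=c_0(\xi)$. Cut $c_0$ off in a small ball and add $(\vartheta(|\xi|),0,\dots,0)$, where $\vartheta$ is smooth, vanishes on $[0,1/2]$ and satisfies $\vartheta(r)\ge\max(0,r-1)$. The result is a smooth map $c_1:\R^k\to\R^m$ whose graph lies in $\mathcal N$ and which equals $c_0$ near $0$. The diffeomorphism $\Psi_0(y,\xi)=H(y+c_1(\xi),\xi)$ satisfies $\Psi_0(P)\cap Z=\{0\}$ and preserves the germ of $P$ at $0$.

Let $J$ be the differential of $\Psi_0$ at $0$, and let $\chi$ be a compactly supported function equal to $1$ near $0$. For small $\varepsilon$, the map $\Psi_1=J+\chi(x/\varepsilon)(\Psi_0-J)$ is uniformly $C^1$-close to $J$. It is therefore a diffeomorphism of $\R^n$ that maps $P$ onto $P$. Take $\Psi=\Psi_0\circ\Psi_1^{-1}$.
\end{proof}

\begin{theorem}\label{global}
Consider the smooth system \eqref{sys} on $\R^n$, with bracket generating control vector fields. Assume that $n\ge4$, or that $n=3$ and $\phi$ is polynomial. Assume that the connected component $Z_0$ of $Z$ through $0$ consists of regular zeros. Then there is a smooth feedback $u:\R^n\to\R^m$ that makes the origin globally asymptotically stable and locally exponentially stable \emph{if and only if} the following conditions hold:
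\begin{enumerate}[1)]
\item the linearization of \eqref{sys} at $(x,u)=(0,0)$ is stabilizable;
\item $Z_0$ is unbounded.
\end{enumerate}
In that case $u$ can be taken equal, near $0$, to any prescribed linear feedback that stabilizes the linearization.
\end{theorem}

\begin{remark}
By Sard's theorem, all zeros of $\phi-c$ are regular for almost every constant $c\in\R^k$. Such a perturbation preserves the form \eqref{tf}. For sufficiency the proof uses only condition 1) and an unknotted ray of regular zeros issuing from $0$. Apart from this ray and a neighborhood of the origin, $\phi$ is arbitrary.
\end{remark}

\begin{proof}
The set $Z_0$ is a connected $m$-manifold without boundary and is closed in $\R^n$.

\noindent\emph{(Necessity)} The closed-loop field $X=(u,\phi+Au)$ vanishes only at $0$, and its differential there is a Hurwitz matrix. This gives 1). On $Z_0$ one has $X=(u,Au)$, so $u|_{Z_0}$ vanishes only at $0$. A vector of $T_0Z_0$ annihilated by $du$ is annihilated by the differential of $X$, and hence is zero. Thus $0$ is a regular value of $u:Z_0\to\R^m$ with exactly one preimage. If $Z_0$ were compact, this map would not be onto and would have degree $0$ modulo $2$, a contradiction.

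\noindent\emph{(Sufficiency)} \emph{Step 1: a ray.} Being connected and noncompact, $Z_0$ contains a ray issuing from $0$. For $n\ge4$ it is unknotted, by Theorem~\ref{top}. If $n=3$ and $\phi$ is polynomial, semialgebraic curve selection at infinity gives a ray in $Z_0$ along which $|x|$ has positive derivative. Move its initial point to $0$ by a compactly supported diffeomorphism of $Z_0$. The new ray is unknotted. Indeed, a diffeomorphism of $\R^3$ slides it along itself onto its unchanged tail, and a rotation of each sphere $S_r$ straightens that tail.

\emph{Step 2: normalization.} Let $u=Kx$ stabilize the linearization, and let $V_0$ be a quadratic Lyapunov function for the linearized closed loop. Completing the square gives $V_0=|J_1y|^2+|J_2(\xi+J_3y)|^2$ with $J_1,J_2$ invertible. The corresponding linear change of $y$, $\xi$ and $u$ preserves the form \eqref{sys}, so one may assume that $V_0=|x|^2$. On the set $C$ of \eqref{char}, the derivative of $V_0$ does not depend on $u$. Hence, for some $\gamma>0$,
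\begin{equation}\label{near}
 \xi\cdot\phi\le-\gamma|\xi|^2\qquad\text{on $C$ near }0 .
\end{equation}

In Steps 3 and 4 one constructs a diffeomorphism $\Phi$ of $\R^n$ and a map $G:\R^n\to GL_k(\R)$, equal near $0$ to the identity and to $I$, such that $\psi=G\cdot(\phi\circ\Phi)$ satisfies \eqref{test}. This task involves only the set $C$ and the functions $\xi$ and $\phi$. One may therefore extend the germ $c$ to $\R^k$ and use $y-c(\xi)$ as the coordinate $y$. Then $C=P$ near $0$, and $C$ still meets $\{\xi=0\}$ only at $0$. By \eqref{near}, $\partial_\xi\phi(0)$ is invertible, so $Z$ is transversal to $P$ at $0$.

\emph{Step 3: the inequality on $P$.} Let $\Psi$ be given by Lemma~\ref{plane}, and put $\psi_0(\xi)=\phi(\Psi(0,\xi))$. This map vanishes only at $0$, and $\xi\cdot\psi_0(\xi)<0$ on some punctured ball $0<|\xi|\le r_0$. Choose a smooth $\varrho:(0,\infty)\to(0,r_0]$ equal to the identity near $0$. Apply Remark~\ref{lift} to the homotopy
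\[
 \psi_t(\xi)=\psi_0\Big(\big((1-t)|\xi|+t\varrho(|\xi|)\big)\frac{\xi}{|\xi|}\Big).
\]
This gives $G_1:\R^k\to GL_k(\R)$, equal to $I$ near $0$, such that the open set
\[
 \mathcal O=\{x\;|\;\xi\cdot G_1(\xi)\phi(\Psi(x))<0\}
\]
contains $P\setminus\{0\}$.

\emph{Step 4: compression of $C$.} Let $\kappa:[0,\infty)\to(0,1]$ be smooth and equal to $1$ near $0$. The map
\[
 R(y,\xi)=|x|\,\frac{(\kappa y,\xi)}{|(\kappa y,\xi)|},\qquad\kappa=\kappa(|x|),\qquad R(0)=0,
\]
is a diffeomorphism of $\R^n$ equal to the identity near $0$. It preserves each sphere $S_r$, fixes $P$ pointwise, and multiplies $\xi$ by a positive factor. The part of $C$ in a compact shell is a compact subset of $\{\xi\ne0\}$. Hence $R(C\setminus\{0\})\subset\mathcal O$, provided that $\kappa$ is chosen small enough outside a ball in which $C=P$. The maps $\Phi=\Psi\circ R$ and $G=G_1\circ\xi\circ R$ are then as required.

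\emph{Step 5: conclusion.} The pairs $(\Phi(tx)/t,\,G(tx))$, for $0<t\le1$, extend smoothly by the identity at $t=0$. They form an isotopy of $Q$ that is the identity on a fixed ball around $0$. By \eqref{test}, $V_0$ is a global CLF for $G\cdot(\phi\circ\Phi)$. Corollary~\ref{transport}, applied to the inverse isotopy, gives a global CLF $V$ for $\phi$ with $V=V_0$ near $0$. By item 3) of Proposition~\ref{basic} there is a smooth feedback, equal to $Kx$ near $0$, along which $V$ has negative derivative on $\R^n\setminus\{0\}$. Since $V$ is proper, this feedback has the stated properties.
\end{proof}

\begin{corollary}\label{flat}
Consider the triangular form \eqref{tf} on $\R^n$, with $n\ge4$, or with $n=3$ and $\phi_1$ polynomial. Suppose that $\partial\phi_i/\partial z_{i+1}\ne0$ at every equilibrium, for $1\le i\le n-2$. Then each equilibrium can be made globally asymptotically and locally exponentially stable by a smooth static feedback.
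\end{corollary}
\begin{proof}
The control vector fields are bracket generating, because $[\partial/\partial z_{i+1},g_1]=\partial/\partial z_i$ for $1\le i\le n-2$. On $Z$, the Jacobian of $\phi$ with respect to $(z_2,\dots,z_{n-1})$ is triangular and invertible. So all zeros are regular, and $(z_1,z_n):Z\to\R^2$ is a local diffeomorphism. Hence no component of $Z$ is compact. In the linearization at an equilibrium, $v_1$ controls $z_n$. The input $v_2$ controls $(z_1,\dots,z_{n-1})$, since the matrix of this subsystem is in Hessenberg form with nonzero superdiagonal. Translate the equilibrium to $0$ and apply Theorem~\ref{global}.
\end{proof}

In the local problem the origin may be a singular point of $Z$, and the linearization may carry no information. The following lemma takes the place of Lemma~\ref{plane}. For $k=1$, degree $\pm1$ means that $\phi$ has opposite signs at the two points of a $0$-sphere.

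\begin{lemma}\label{spheres}
Let $\phi$ be analytic near $0$, with $\dim Z\le m$ near $0$, and suppose that \eqref{coron} holds. For every small $r_0>0$ there is a smooth family of embedded $(k-1)$-spheres $\Sigma_r\subset S_r\setminus Z$, $0<r\le r_0$, on which $\phi$ has degree $\pm1$, and such that $\Sigma_{r_0}$ bounds an embedded disc in $S_{r_0}$.
\end{lemma}
\begin{proof}
Let $Z'$ be as in Theorem~\ref{ana}, with the origin added. Write it as the zero set of an analytic function $h\ge0$. Work in a small closed ball, and consider the two manifolds $\R^n\setminus Z'$ and $Z\setminus Z'$. By Sard's theorem and Theorem~\ref{ana}, the function $|x|^2$ has finitely many critical values on each. The critical values of $(|x|^2,h)$ on each form a subanalytic null subset of $\{h>0\}$, whose closure meets $\{h=0\}$ in a finite set.

Hence, for small $r_0$, the following holds in the region $0<|x|\le r_0$. The function $|x|$ is a submersion on both manifolds, and so is $(|x|,h)$ near $Z'$. A partition of unity gives a smooth vector field $Y$ on this region, minus $Z'$, that is tangent to $Z$, satisfies $Y|x|=1$, and satisfies $Yh=0$ near $Z'$. Its trajectories cannot approach $Z'$ at a positive radius. Its flow therefore identifies all the pairs $(S_r\setminus Z',(Z\cap S_r)\setminus Z')$ for $0<r\le r_0$.

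Let $B$ be the open ball of radius $r_0$. By \eqref{coron}, $\phi$ has degree $1$ on some reduced $(k-1)$-cycle in $B\setminus Z$. This cycle bounds a $k$-chain in $B$. In general position the chain misses $Z'$ and crosses $Z\setminus Z'$ transversally at finitely many points. The cycle is thus homologous in $B\setminus Z$ to a sum of boundaries of small normal discs. Using the flow of $Y$, one obtains disjoint small oriented $k$-discs in $S_{r_0}$, with boundaries in $S_{r_0}\setminus Z$, such that the degrees of $\phi$ on the boundaries add up to $1$.

If $k=1$, one of these degrees is $\pm1$; let $D$ be the corresponding disc. If $k\ge2$, join the discs in a chain by thin disjoint bands that avoid $Z$ and respect the orientations, and let $D$ be the resulting disc. This is possible because $\dim S_{r_0}\ge3$, the set $Z\cap S_{r_0}$ has codimension at least $2$, and the discs have positive codimension and do not separate $S_{r_0}$. In both cases $\phi$ has degree $\pm1$ on $\partial D$. Define $\Sigma_r$ by transporting $\partial D$ along $Y$.
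\end{proof}

\begin{theorem}\label{local}
Let \eqref{sys} be analytic near $0$, with bracket generating control vector fields, and assume that $\dim Z\le m$ near $0$. Then it has a CLF on some neighborhood of $0$ \emph{if and only if} \eqref{coron} holds.
\end{theorem}
\begin{proof}
\emph{(Necessity)} This is Coron's argument, applied to a feedback that need not be bounded. A CLF gives a closed-loop field $X=(u,\phi+Au)$, smooth away from $0$, with $dV(X)<0$. Multiplying $X$ by a positive function that vanishes fast enough at $0$ gives a smooth field for which $0$ is asymptotically stable. By Theorem~\ref{stab}, $X$ has degree $(-1)^n$ on every small sphere $S_r$. The homotopy $(u,\phi+tAu)$ has no zeros, so $(u,\phi)$ has the same degree. So does $(u-v,\phi)$, for a small regular value $v$ of $u|_{S_r}$. Then $\{u=v\}\cap S_r$ is a reduced $(k-1)$-cycle in $S_r\setminus Z$. Counting the preimages of a generic half-line in $\{0\}\times\R^k$ shows that $\phi$ has degree $\pm1$ on it.

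\noindent\emph{(Sufficiency)} Replace $\xi$ by $\xi-A(0,\xi)y$. This local analytic change preserves the form \eqref{sys} and condition \eqref{coron}, and it makes $A$ vanish on $P$. Then $C=P$ near $0$. Choose $r_0$ so small that this holds for $|x|\le r_0$ and that Lemma~\ref{spheres} applies. Identify every $S_r$ radially with $S=S_{r_0}$.

The great sphere $P\cap S$ bounds a $k$-disc in $S$, and $k<n-1$. By Theorem~\ref{top}, there is a diffeomorphism $\Phi'$ of $S$, isotopic to the identity, with $\Phi'(P\cap S)=\Sigma_{r_0}$. Some rotation of $\R^n$ preserves $P$ and reverses its orientation. One can thus arrange that $\phi\circ\Phi'$ has the same degree on $P\cap S$ as the map $-\xi$.

By isotopy extension there are diffeomorphisms $\Phi^r$ of $S$, smooth in $r\in(0,r_0]$, with $\Phi^{r_0}=\mathrm{id}$ and $\Phi^r(\Sigma_{r_0})=\Sigma_r$. Let $\Phi$ be the diffeomorphism of the punctured ball $M=\{0<|x|<r_0\}$ that acts on $S_r$ by $\Phi^r\circ\Phi'$. It is isotopic to the identity: first move the index $r$ to $r_0$, and then use the isotopy of $\Phi'$.

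On $P\cap M$, the map $\phi\circ\Phi$ has no zeros and has the same degree as $-\xi$. By Hopf's theorem the two maps are homotopic in $\R^k\setminus\{0\}$. Remark~\ref{lift} gives a path $G_t(\xi)$ with $G_0=I$ and $G_1\cdot(\phi\circ\Phi)=-\xi$ on $P\cap M$. Extend it to $M$ as $G_{t\chi(x)}(\xi)$, and by $I$ where $\xi=0$. Here $\chi:M\to[0,1]$ equals $1$ on $P\cap M$ and is supported in $\{\xi\ne0\}$. One has obtained an isotopy $\Theta_t$ of $Q$ such that $\Theta_1^*\phi$ satisfies \eqref{test}. Corollary~\ref{transport}, applied to $\Theta_t^{-1}$, gives a CLF for $\phi$.
\end{proof}

Assign positive weights to the coordinates, let $w_i$ be the weight of $y_i$, and let $\delta_\lambda$ be the associated diagonal dilations. A vector field $X$ is homogeneous of degree $d$ if $X(\delta_\lambda x)=\lambda^d\delta_\lambda X(x)$ for all $\lambda>0$. Smooth homogeneous fields are polynomial.

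\begin{corollary}\label{homog}
In \eqref{sys}, let the $g_i$ be bracket generating and homogeneous of degrees $-w_i$. Let $f$ be homogeneous of degree $d$, with $d>-w_i$ for all $i$, and assume that $\dim Z\le m$. Then the origin is locally asymptotically stabilizable by a continuous static feedback if and only if \eqref{coron} holds. In that case there is a globally stabilizing continuous feedback that vanishes at $0$ and is smooth elsewhere. It also stabilizes locally every smooth system whose vector fields differ from $f,g_1,\dots,g_m$ by terms of higher degree.
\end{corollary}
\begin{proof}
Necessity follows from item 2) of Theorem~\ref{stab} and Theorem~\ref{local}.

For sufficiency, note that the $l$-th component of $A(0,\xi)y$ involves only coordinates of smaller weight than $\xi_l$. The change of coordinates in the proof of Theorem~\ref{local} is therefore a polynomial automorphism, and it commutes with the dilations. The construction in that proof, carried out on the single sphere $S$, gives an isotopy $\Theta_t$ of $Q|_S$ with $\Theta_1^*\phi=-\xi$ on $C\cap S$.

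Every dilation orbit in $\R^n\setminus\{0\}$ crosses $S$ once and transversally. Extend $\Theta_t$ so that it commutes with the dilations. Define $N$ by $N|_S=1$ and $N\circ\delta_\lambda=\lambda N$. The distribution $\Delta$, the isotopy $\Theta_t$, the field $N^{-d}f$ and the closed form $\omega=dN/N$ all descend to the compact manifold $M=(\R^n\setminus\{0\})/\delta_2$. On $S$, the form $\omega$ is a positive multiple of $d|x|^2$. Hence $\omega$ is adapted to the image under $\Theta_1^*$ of the class of $N^{-d}f$.

Theorem~\ref{flex}, with $U=M$, and Proposition~\ref{basic} give a function $h$ and a section $Y$ of $\Delta$ on $M$ such that $(\omega+dh)(N^{-d}f+Y)<0$. Lift them to $\R^n\setminus\{0\}$, put $V=Ne^h$, and define $u$ by $N^dY=\sum u_ig_i$. Then $dV(f+\sum u_ig_i)<0$ and
\[
 V(\delta_2x)=2V(x),\qquad u_i(\delta_2x)=2^{d+w_i}u_i(x).
\]
Thus $V$ is a global CLF and $u$ extends continuously by $u(0)=0$.

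Finally, let $\widetilde X$ be the closed-loop field of a system perturbed by terms of higher degree. As $j\to\infty$, the fields $2^{jd}\delta_{2^j}\widetilde X(\delta_{2^{-j}}x)$ converge uniformly on $\{1\le N\le2\}$ to the unperturbed closed loop. Hence $dV(\widetilde X)<0$ on a punctured neighborhood of $0$.
\end{proof}

\begin{example}
In \eqref{tf}, let $n\ge4$ and
\[
 \phi_1=z_1^2+(z_2-1)^2\pm z_n^2-1,\qquad\phi_i=z_{i+1}\quad(2\le i\le n-2).
\]
The two systems have the same controllable linearization at the origin, and $(z_1,z_n)$ is a flat output of both near that equilibrium. All their equilibria are regular zeros of $\phi$. With the plus sign, $Z$ is a sphere. With the minus sign, it is a hyperboloid of one sheet. By Theorem~\ref{global}, the second system has a smooth feedback giving global asymptotic and local exponential stability, and the first has none.
\end{example}

\begin{example}
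In \eqref{tf}, take $\phi_i=z_i$ for $1\le i\le n-2$. The linearization at the origin has the eigenvalue $1$ as an uncontrollable mode, so no $C^1$ feedback is stabilizing. Give $z_i$ the weight $n-i$ for $i<n$, and give $z_n$ the weight $1$. The control vector fields then have degree $-1$ and the drift has degree $0$. Since $\phi=\xi$, the set $Z$ is a plane and \eqref{coron} holds. By Corollary~\ref{homog}, a continuous static feedback stabilizes the system globally, for every $n\ge3$.
\end{example}

\begin{example}
Take the current-fed induction motor of \cite[Example~2]{SPR}, with speed $\omega$, rotor flux $\psi=(\psi_a,\psi_b)$, positive parameters and a constant load $T_L\ne0$. Choosing the derivatives of the flux as new inputs gives
\[
 \dot\psi=u,\qquad
 \dot\omega=-\frac{n_p^2}{JR}\,\omega|\psi|^2-\frac{T_L}{J}+\frac{n_p}{JR}(\psi_au_2-\psi_bu_1).
\]
This is a polynomial system of the form \eqref{sys}, and one bracket supplies the missing direction. Its equilibria form the connected unbounded surface $\omega|\psi|^2=-RT_L/n_p^2$. On this surface $\partial\phi/\partial\omega<0$, so every zero is regular and has a stabilizable linearization. By Theorem~\ref{global}, each equilibrium can be stabilized by a smooth static feedback from all initial states, including those with zero flux.
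\end{example}

\section{Conclusion}

For systems \eqref{sys} with bracket generating inputs and a regular equilibrium component, unboundedness of that component is the only condition separating local exponential stabilization from global stabilization by smooth static feedback. This has been proved for $n\ge4$, and for $n=3$ with polynomial drift. Locally, for analytic systems with $\dim Z\le m$, Coron's condition is the only obstruction to a CLF. Under the homogeneity assumptions of Corollary~\ref{homog}, it is also the only obstruction to continuous static stabilization.

Several questions are not settled here. The global theorem has not been proved for bracket generating distributions that admit no global form \eqref{sys}, nor for $n=3$ when $Z_0$ contains no unknotted ray. The local theorem does not cover equilibrium sets of excess dimension, and in general it does not give a feedback that is continuous at the origin. Finally, the Lyapunov functions obtained oscillate rapidly and the proof gives no useful bound on the gains. For the triangular form, it would be valuable to find an explicit construction based on the flat output.

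\begin{thebibliography}{99}

\bibitem{AC} A.A. Agrachev, M. Caponigro, Controllability on the group of diffeomorphisms, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009) 2503--2509.

\bibitem{AP} V. Andrieu, C. Prieur, Uniting two control Lyapunov functions for affine systems, IEEE Trans. Automat. Control 55 (2010) 1923--1927.

\bibitem{Art} Z. Artstein, Stabilization with relaxed controls, Nonlinear Anal. 7 (1983) 1163--1173.

\bibitem{BM} E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988) 5--42.

\bibitem{Bro} R.W. Brockett, Asymptotic stability and feedback stabilization, in: Differential Geometric Control Theory, Birkh\"auser, 1983, pp. 181--191.

\bibitem{CKS} J.S. Calcut, H.C. King, L.C. Siebenmann, Connected sum at infinity and Cantrell--Stallings hyperplane unknotting, Rocky Mountain J. Math. 42 (2012) 1803--1862.

\bibitem{CJ} B. Christopherson, F. Jafari, A refinement in \v{C}ech cohomology of Coron's necessary condition, arXiv:2602.17845.

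\bibitem{Cor90} J.-M. Coron, A necessary condition for feedback stabilization, Systems Control Lett. 14 (1990) 227--232.

\bibitem{Cor92} J.-M. Coron, Global asymptotic stabilization for controllable systems without drift, Math. Control Signals Systems 5 (1992) 295--312.

\bibitem{DMK} W.P. Dayawansa, C.F. Martin, G. Knowles, Asymptotic stabilization of a class of smooth two-dimensional systems, SIAM J. Control Optim. 28 (1990) 1321--1349.

\bibitem{Gro} M. Gromov, Partial Differential Relations, Springer, 1986.

\bibitem{Hir} M.W. Hirsch, Differential Topology, Springer, 1976.

\bibitem{KZ} M.A. Krasnosel'ski\u{\i}, P.P. Zabre\u{\i}ko, Geometrical Methods of Nonlinear Analysis, Springer, 1984.

\bibitem{Kur} J. Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, Amer. Math. Soc. Transl. Ser. 2, 24 (1963) 19--77.

\bibitem{Kva} M.D. Kvalheim, Obstructions to asymptotic stabilization, arXiv:2205.07840.

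\bibitem{KK} M.D. Kvalheim, D.E. Koditschek, Necessary conditions for feedback stabilization and safety, arXiv:2106.00215.

\bibitem{LNR} S. Li, F. Nicolau, W. Respondek, Multi-input control-affine systems static feedback equivalent to a triangular form and their flatness, arXiv:1411.6282.

\bibitem{Mur} R.M. Murray, Nilpotent bases for a class of nonintegrable distributions with applications to trajectory generation for nonholonomic systems, Math. Control Signals Systems 7 (1994) 58--75.

\bibitem{Nar} R. Narasimhan, Introduction to the Theory of Analytic Spaces, Lecture Notes in Math. 25, Springer, 1966.

\bibitem{Nik} S. Nikitin, Topological necessary conditions of smooth stabilization in the large, Bericht Nr. 78, Arbeitsgruppe Technomathematik, Universit\"at Kaiserslautern, 1992.

\bibitem{RT} L. Rifford, E. Tr\'elat, On the stabilization problem for nonholonomic distributions, J. Eur. Math. Soc. 11 (2009) 223--255.

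\bibitem{SPR} H.B. Silveira, P.S. Pereira da Silva, P. Rouchon, A flat triangular form for nonlinear systems with two inputs: necessary and sufficient conditions, arXiv:1312.3527.

\bibitem{Zab} J. Zabczyk, Some comments on stabilizability, Appl. Math. Optim. 19 (1989) 1--9.

\end{thebibliography}

\end{document}
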